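# Stable Singularities in Mean Field Control with Common Noise and Non-Convex Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Mou, Wu and Zhou showed that an additive common noise makes the value function of a scalar linear-quadratic (LQ) mean field control problem smooth, even when the data are non-convex in the conditional mean. We ask which shocks such a noise removes once the state costs are not quadratic. We consider a scalar state, a directly controlled drift with quadratic cost, and a shock where two $C^1$ branches of the noiseless value function cross. Where the common noise is transversal to the shock, the jump of the gradient tends to zero with the noise. Near a fold, where the noise direction passes from one side of the shock to the other, almost the whole jump survives. This holds for all sufficiently small noises and all uniformly small perturbations of the data with a fixed $C^{1,1}$ bound, and it needs no symmetry. As an application, for any given noise intensities we construct a problem with non-convex costs of the mean and convex state costs, whose second derivatives are arbitrarily close to constants, such that the value function is singular and stays singular under all small smooth perturbations.

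**2020 AMS Mathematics subject classification:** 49N80, 49L12, 35K65, 93E20.

**Keywords:** Mean field control, common noise, Hamilton-Jacobi equation, $N$-particle systems, shock, structural stability.

## 1 Introduction

We consider a representative particle with the scalar dynamics
$$
x(s)=\xi+\int_t^s u(r)\,dr+\sigma\big(W(s)-W(t)\big)+\sigma_0\big(W^0(s)-W^0(t)\big), \tag{1.1}
$$
and the cost
$$
J(t,\mu;u)=\mathbb E\Big[\int_t^T\Big(\tfrac12u^2(s)+\mathcal F(\mu_s)\Big)ds+\mathcal G(\mu_T)\Big]. \tag{1.2}
$$
Here $\xi$ has law $\mu$, the Brownian motions $W$ and $W^0$ are the idiosyncratic and the common noise, and $\mu_s$ is the law of $x(s)$ given $W^0$. The value function is $V(t,\mu)=\inf_uJ(t,\mu;u)$. Our model data are
$$
\mathcal F(\mu)=\int f\,d\mu+q(m),\qquad \mathcal G(\mu)=\int h\,d\mu+g(m),\qquad m=\int x\,\mu(dx). \tag{1.3}
$$
For $f(x)=Qx^2$, $h(x)=Gx^2$ and $\sigma_0>0$, Li, Mou, Wu and Zhou [10] proved that $V$ is a classical solution of its Hamilton-Jacobi equation without any convexity of $q$ and $g$. A natural explanation is that the non-convexity sits in the mean, and the common noise moves the mean. That explanation would apply to all convex $f$ and $h$. We show that it is wrong, and we identify the geometric feature that decides whether a small common noise removes a shock.

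Classical solutions are known under convexity assumptions; see Gangbo-Mészáros [9]. For non-convex data without common noise, the value function can be singular (Briani-Cardaliaguet [1]), but with non-degenerate idiosyncratic noise it is smooth on an open dense set (Cardaliaguet-Souganidis [2]). Restoration of uniqueness by common noise in LQ games is due to Foguen Tchuendom [8] and was extended in [11]. For general data with common noise, Cecchin-Daudin-Jackson-Martini [3] and Munoz [12] obtain convergence rates by methods that avoid differentiability.

The closest work on the PDE side concerns partial diffusion. It has been known since Vol'pert-Hudjaev [13] that a hypersurface of discontinuity must be tangent to the directions of diffusion. This is a rigid condition, so one may expect singularities to disappear for generic data. Collot-Ghoul-Masmoudi [4] construct singularities for the Burgers equation with transverse viscosity. Their solutions are symmetric and unstable under symmetry breaking, and they ask about the generic behaviour. We do not treat their equation, but for (1.1)-(1.2) we show that generic regularization fails. We know of no earlier singularity under additive common noise that is proved to persist under all small smooth perturbations.

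Suppose that the noiseless value function is locally the minimum of two $C^1$ branches. Let $\chi$ be the difference between the initial velocities of the mean on the two branches. For small noises we prove two statements.

- If $\chi\neq0$ at a point of the shock, the jump of the gradient of $V$ nearby tends to zero with the noise (Theorem 4.1).
- If $\chi$ changes sign at the point, then $V$ has nearby a jump of almost the full noiseless size. This persists under uniformly small changes of the data with a fixed $C^{1,1}$ bound (Theorem 4.2).

We call a point of the second kind a *fold*. LQ problems have no folds. Theorem 4.4 produces folds in the class (1.3), with $f''$ and $h''$ arbitrarily close to positive constants, for a suitable horizon and suitable $q,g$. By scaling, this gives stable singularities for any prescribed $\sigma\ge0$ and $\sigma_0>0$, with data depending on these intensities.

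Formally, the noise spreads a shock into a layer of width of order $\sigma_0^2\chi^2$, which vanishes at a fold. The difficulty is that a Brownian path can cross a curved shock at each of infinitely many small scales, and these crossings might erode the jump completely. We follow two optimal trajectories of the $N$-particle system, one on each side, driven by the same noise. Two Lyapunov functions bound the total probability of a crossing independently of the number of scales and of $N$. An induction over scales then bounds the width of the layer (Theorem 3.4).

Section 2 formulates the two control problems. Section 3 studies the shock layer of the particle system. Section 4 passes to the mean field limit and treats the LQ and nearly LQ cases. Two auxiliary lemmas are proved in the Appendix.

## 2 Problem formulation

Let $H=L^2(0,1)$, with scalar product $X\cdot Y$ and norm $|X|$, and let $e\in H$ be the constant function $1$. We identify a function on $\mathcal P_2(\mathbb R)$ with its lift to $H$. The gradient $\nabla$ is then the Lions derivative, and the common noise acts along $e$.

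**(A1).** $\mathcal F$ and $\mathcal G$ are bounded below by $-L$, are at most $L$ at $0\in H$, and have $L$-Lipschitz gradients on $H$.

### 2.1 $N$-particle systems

Let $N$ be a power of $2$. We identify $(x_1,\dots,x_N)$ with the step function equal to $x_i$ on $(\frac{i-1}N,\frac iN)$, and call the space of such functions $H_N$. To obtain smooth value functions, we put $\sigma_N=\sigma+1/N$ and let $\mathcal F^N$ be a mollification of $\mathcal F|_{H_N}$ of radius $1/N$.

**Problem (LP).** Subject to $dx_i=u_i\,ds+\sigma_NdW_i+\sigma_0dW^0$ with independent Brownian motions, minimize
$$
\mathbb E\Big[\int_t^T\big(\tfrac12|u(s)|^2+\mathcal F^N(X(s))\big)ds+\mathcal G(X(T))\Big]
$$
over adapted square-integrable $H_N$-valued controls.

The Hamilton-Jacobi equation for its value $V^N$ is
$$
\partial_tV^N+\tfrac12\operatorname{tr}(\Sigma\nabla^2V^N)-\tfrac12|\nabla V^N|^2+\mathcal F^N=0,\qquad \Sigma=\sigma_0^2\,e\otimes e+\frac{\sigma_N^2}{N}\mathrm{Id}. \tag{2.1}
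$$
Note that $\operatorname{tr}\Sigma=\sigma_0^2+\sigma_N^2$.

### 2.2 Mean field control

**Problem (MF).** Minimize (1.2) over square-integrable controls adapted to $\xi$, to an independent uniform variable, and to the increments of $W$ and $W^0$.

**Lemma 2.1.** *Let (A1) hold and $\sigma,\sigma_0\le1$. The following hold on bounded sets, with $C$ depending only on $L$, $T$ and the set.*

1. *For $t<T$, $V^N$ is a smooth solution of (2.1), with $|\partial_tV^N|+|\nabla V^N|\le C$ and $\nabla^2V^N\le L(1+T)$.*
2. *As $N\to\infty$, $V^N\ge V-o(1)$ uniformly, and $V^N(t_N,X_N)\to V(t,X)$ whenever $(t_N,X_N)\to(t,X)$.*

The proof is in the Appendix. In particular $V(t,\cdot)$ is semiconcave on $H$. We write $\operatorname{jump}V(t,X)$ for the diameter of its superdifferential at $X$. Where this is positive, $V$ has no Lions derivative.

Fix reference data $\mathcal F^0,\mathcal G^0$ satisfying (A1), and let $V^0$ be their value for $\sigma=\sigma_0=0$. Then
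$$
V^0(t,X)=\inf_{X(t)=X}\Big\{\int_t^T\big(\tfrac12|\dot X(s)|^2+\mathcal F^0(X(s))\big)ds+\mathcal G^0(X(T))\Big\}. \tag{2.2}
$$
Indeed, both sides are continuous, and they agree on step functions because each step carries a uniform variable.

An *$\varepsilon$-perturbation* is a Problem (MF) satisfying (A1) with the same $L$ and
$$
\sup|\mathcal F-\mathcal F^0|\le\varepsilon,\qquad \sup|\mathcal G-\mathcal G^0|\le\varepsilon,\qquad 0\le\sigma\le\varepsilon,\qquad 0<\sigma_0\le\varepsilon .
$$
Using the same controls in both problems gives
$$
|V-V^0|\le C\varepsilon\quad\text{on bounded sets}. \tag{2.3}
$$

**(A2).** Near $z_0=(t_0,X_0)\in(0,T)\times H$ we have $V^0=\min(V_1,V_2)$, where $V_1,V_2$ are $C^1$, $V_1(z_0)=V_2(z_0)$ and $\nabla V_1(z_0)\ne\nabla V_2(z_0)$.

We put $\mathcal S=\{V_1=V_2\}$ and $\chi=e\cdot(\nabla V_2-\nabla V_1)$. The point $z_0$ is a *fold* if $\chi$ takes both signs on $\mathcal S$ in every neighbourhood of $z_0$.

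## 3 The shock layer of Problem (LP)

### 3.1 Hamilton-Jacobi equation

Near a fold, a change of variables given in Section 4 brings (2.1) to the following form. Let $e,p$ be orthonormal vectors in a Euclidean space of any finite dimension, and let $\mathcal C_r=\{|t|\le r,\ |x|\le r\}$.

**(A3).** $U$ and $\Phi$ are smooth on $\mathcal C_8$, $U$ is convex in $x$, $|\partial_tU|\le K$, and
$$
\partial_tU+\tfrac12\operatorname{tr}(A\nabla^2U)+\tfrac12|b|^2=\tfrac12+\Phi,\qquad b=\nabla U-\lambda x,\qquad A=\nu\,e\otimes e+\delta\,\mathrm{Id}, \tag{3.1}
$$
with $\lambda,\nu,\delta>0$. Each of $\lambda$, $\operatorname{tr}A$, $|\Phi|$, $|\nabla\Phi|$, $\|\nabla^2\Phi\|_{\rm op}$ and $\big|U-|p\cdot x|\big|$ is at most $\gamma$.

In this section $\beta$ is a small positive number, $c=\beta^{3/4}$, and $C$ denotes absolute constants. The symbol $o(1)$ denotes a quantity that tends to zero as $\gamma\to0$ for fixed $\beta$ and $K$, uniformly in everything else, including the dimension. Vector subscripts denote directional derivatives. A *direction* is a vector $w$ with $w\cdot p=1$ and $|w-p|\le\sqrt\gamma$.

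Optimal trajectories solve
$$
dX=b(t+s,X)\,ds+\sqrt\nu\,e\,dB^0+\sqrt\delta\,dB, \tag{3.2}
$$
where $B^0$ and $B$ are independent scalar and vector Brownian motions. Let $\mathcal L$ be the space-time generator of (3.2), and let $\Gamma=\nabla b$. From (3.1) and its derivatives,
$$
\mathcal LU=\tfrac12+\tfrac12|b|^2+\Phi+\lambda x\cdot b,\qquad \mathcal Lb=\nabla\Phi,\qquad \mathcal L\Gamma=\nabla^2\Phi-\Gamma^2. \tag{3.3}
$$
The martingale part of $b$ has quadratic variation $\int\operatorname{tr}(A\Gamma^2)\,ds$. The resulting bounds on this integral are the probabilistic form of Evans's adjoint estimate [6].

**Lemma 3.1.** *Let (A3) hold.*

1. *On $\mathcal C_7$, $\nabla U$ is within $2\gamma$ of the segment $[-p,p]$, and $\pm U_p\ge1-16\sqrt\gamma$ wherever $\pm p\cdot x\ge\sqrt\gamma/8$.*
2. *On $\mathcal C_4$, for every direction $w$, we have $\delta U_{ww}=\delta U_{pp}+o(1)$ and*
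$$
\nu U_{ee}+\delta U_{ww}+U_w^2=1+o(1). \tag{3.4}
$$

**Proof.** For a unit vector $n$, convexity gives $U_n(x)\le U(x+n)-U(x)\le|p\cdot n|+2\gamma$. If $y=p\cdot x>0$, it also gives $yU_p(x)\ge U(x)-U(x-yp)\ge y-2\gamma$. The case $y<0$ is symmetric. This proves part 1.

By (3.1) and convexity, $\delta\|\nabla^2U\|_{\rm op}\le\operatorname{tr}(A\nabla^2U)\le2K+2$. This proves the first claim of part 2, and reduces the second to showing that the bounded function
$$
Z=\nu U_{ee}+\delta U_{pp}+(b\cdot p)^2-1
$$
is $o(1)$. Start (3.2) in $\mathcal C_4$. Let $\tau$ be the minimum of $1$ and the first time the noise term has norm $1$. The trajectory stays in $\mathcal C_7$, and $\mathbb P(\tau<1)=o(1)$.

Write $\perp$ for the component orthogonal to $p$. By (3.3), $\mathcal LZ=-\nu|(\Gamma e)^\perp|^2+o(1)$. The integral of $\nu|(\Gamma e)^\perp|^2$ is bounded by the quadratic variation of $b^\perp$. This has expectation $o(1)$, because $b^\perp$ and its drift are at most $C\gamma$. Hence $Z_0=\mathbb EZ_{s\wedge\tau}+o(1)$ for $s\le1$, and averaging in $s$ gives
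$$
|Z_0|\le\mathbb E\int_0^\tau\big(\operatorname{tr}(A\nabla^2U)+|1-U_p^2|\big)ds+o(1).
$$
The first term contributes $o(1)$, since $|\operatorname{tr}(A\Gamma)|^2\le\gamma\operatorname{tr}(A\Gamma^2)$ and $\mathbb E\int_0^\tau\operatorname{tr}(A\Gamma^2)\,ds\le C$. For the second, the formula for $\mathcal LU$ gives
$$
\mathbb E\int_0^\tau\tfrac12(1+U_p^2)\,ds\le\mathbb E|p\cdot(X_\tau-X_0)|+o(1)\le\mathbb E\int_0^\tau|U_p|\,ds+o(1).
$$
Thus $\mathbb E\int_0^\tau(1-|U_p|)^2ds=o(1)$, and so $Z_0=o(1)$. $\square$

The next lemma uses (3.4) to pass from one scale to a smaller one. Its proof is a barrier argument, given in the Appendix.

**Lemma 3.2.** *Let $0\le d\le\theta$, where $\theta>0$ is below an absolute constant. Let $\psi(m,y)$ be convex and $C^2$ on $[-1/\theta,1/\theta]^2$. Suppose that*
$$
|\psi_{mm}+d\,\psi_{yy}+\psi_y^2-1|\le\theta,\qquad \psi(0,\pm1)=1,\qquad|\psi_y(0,\pm1)\mp1|\le\theta,
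$$
*and that $a=\frac12\big(\psi_m(0,1)-\psi_m(0,-1)\big)$ satisfies $|a|\le1$. Then*
$$
|y|-C\theta\le\psi(0,y)\le\sqrt{y^2+a^4}+C\theta\qquad\text{for }|y|\le1 .
$$

### 3.2 Two optimal trajectories

A *pair* of length $\ell$ is a triple $(t,x^+,x^-)$ such that $x^+-x^-=\ell w$ for a direction $w$, with $\delta/\gamma\le\ell\le1$ and $(t,x^+)\in\mathcal C_{1+\ell^{1/4}}$. Superscripts $\pm$ denote evaluation at $(t,x^\pm)$. We put
$$
D=U^+-U^-,\qquad \alpha=\sqrt\nu\,(U_e^+-U_e^-),\qquad \kappa=\nu\,(U_{ee}^+-U_{ee}^-),\qquad \eta^\pm=1\mp U_w^\pm .
$$
The pair has the *gap property* if, for each choice of sign,
$$
\max(\eta^+,\eta^-)\le\beta,\quad \alpha^2\le c\ell,\quad \pm D\ge-\ell/2\qquad\Longrightarrow\qquad\eta^\pm\le\beta/2. \tag{3.5}
$$

**Lemma 3.3.** *Let (A3) hold, with $\beta$ below an absolute constant. Consider a pair of length $\ell_0\le1/100$, with $(t,x^+)\in\mathcal C_{1+\ell_0^{1/4}/2+2\ell_0}$, for which $\alpha=\alpha_0$ and*
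$$
D=0,\qquad \eta^\pm\le\beta,\qquad \alpha_0^2\le c\ell_0,\qquad \delta U_{ww}^\pm\le\gamma .
$$
*If all pairs of length at least $\ell_0$ have the gap property, then*
$$
\eta^\pm\le C\beta\Big(\frac{\alpha_0^2}{c\ell_0}\Big)^2+o(1).
$$

**Proof.** Run (3.2) from $x^+$ and $x^-$ with the same Brownian motions. Put $\ell=p\cdot(X^+-X^-)$ and $w=(X^+-X^-)/\ell$, and evaluate $D,\alpha,\kappa,\eta^\pm$ along the two trajectories. Let $\tau$ be the first time at which one of the following occurs:

- $\alpha^2=c\ell$;
- $\max(\eta^+,\eta^-)=\beta$;
- the noise term has norm $(\ell_0+s)^{1/4}/4$;
- $s=1/100$.

Let $S_1$ be the event that the first alternative holds at $\tau$. Let $S_2$ be the event that the second holds and the first does not. Put $S=S_1\cup S_2$ and $\mathsf p=\mathbb P(S)$.

*Step 1: basic estimates.* Up to time $\tau$, Lemma 3.1 gives $1\le\dot\ell\le3$ and $|(b^+-b^-)^\perp|\le C\gamma$. Hence $w$ remains a direction and $\ell\ge\ell_0+s$. Since $|b|\le2$ and $2(\ell_0+s)\le(\ell_0+s)^{1/4}/4$, the point $(t+s,X^+)$ stays in $\mathcal C_{1+\ell^{1/4}}$. So the trajectories form a pair, and this pair has the gap property. With $R=D/\ell$, Lemma 3.1 also gives
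$$
0\le\nu U_{ee}^\pm\le2\eta^\pm+o(1),\qquad|\kappa|\le3\beta,\qquad|R|\le5/4. \tag{3.6}
$$

The third alternative has probability at most $C\gamma$, by Doob's inequality on dyadic time intervals. Lemma 3.1 gives $\pm p\cdot x^\pm\ge-\sqrt\gamma$, and $\pm p\cdot X^\pm$ has drift at least $1/2$. Therefore $\eta^\pm_\tau=o(1)$ on $S^c$, apart from an event of probability $o(1)$. Since $b$ has drift at most $\gamma$, it follows that
$$
\eta_0^\pm\le\beta\mathsf p+o(1),\qquad \mathbb E\int_0^\tau\operatorname{tr}\big(A(\Gamma^\pm)^2\big)ds\le\mathbb E|b_\tau^\pm\mp p|^2+o(1)\le\beta^2\mathsf p+o(1). \tag{3.7}
$$
By (3.6) and the inequality $\mathcal LU_{pp}\le\gamma$, we also have
$$
\mathbb E\big[|\kappa_\tau|;S^c\big]=o(1),\qquad\mathbb E\big[\delta U_{pp}^\pm(\tau)\big]=o(1). \tag{3.8}
$$

Put $\pi=\nabla U^+-\nabla U^-$ and $\zeta=\sqrt\nu(\Gamma^+-\Gamma^-)e$. By (3.3),
$$
dD=r_D\,ds+\alpha\,dB^0+\sqrt\delta\,\pi\cdot dB,\qquad d\alpha=r_\alpha\,ds+\kappa\,dB^0+\sqrt\delta\,\zeta\cdot dB,
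$$
where $|r_D|\le2\beta$, $|\pi|\le3$ and $|r_\alpha|\le C\gamma$. The drift of $\kappa$ is $r_\kappa=\nu|\Gamma^-e|^2-\nu|\Gamma^+e|^2+o(1)$. Moreover $\mathbb E\kappa_\tau^2\le9\beta^2\mathsf p+o(1)$. Using (3.7), and then Itô's formula for $\kappa^2$, we obtain
$$
\mathbb E\int_0^\tau\big(|r_\kappa|+|\zeta|^2\big)ds+\mathbb E\langle\kappa\rangle_\tau\le C\beta^2\mathsf p+o(1). \tag{3.9}
$$
We shall also use
$$
\delta/\ell\le\gamma,\qquad\int_0^\tau\delta\ell^{-2}ds\le\gamma,\qquad\int_0^\tau|\alpha|\ell^{-1}ds\le C. \tag{3.10}
$$

*Step 2: the event $S_1$.* Define
$$
I=\frac{\alpha^2-2\kappa D}{\ell}-\frac{|\kappa|}{2}.
$$
By (3.6), $|I-\alpha^2/\ell|\le9\beta$, so $|I|\le1$. In $d(\ell I)$ the two terms $\pm2\alpha\kappa\,dB^0$ cancel. The local time of $\kappa$ enters with a negative sign, and $\kappa^2-2\kappa r_D-\frac12|\kappa|\dot\ell\le0$. Hence, up to a nonincreasing process,
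$$
dI=\frac{-I\dot\ell+\delta|\zeta|^2+2\alpha r_\alpha}{\ell}\,ds+\frac{2\sqrt\delta}{\ell}(\alpha\zeta-\kappa\pi)\cdot dB-\Big(2R+\tfrac12\operatorname{sgn}\kappa\Big)d\kappa-\frac2\ell\,d\langle\kappa,D\rangle .
$$
Since $d\langle D\rangle\le\ell\,ds$, the Kunita-Watanabe inequality gives
$$
4I_+\ell^{-1}\,|d\langle\kappa,D\rangle|\le I_+^2\ell^{-1}ds+4\,d\langle\kappa\rangle .
$$
Also $d\langle I\rangle\le C\,d\langle\kappa\rangle+C(\gamma|\zeta|^2+\delta\ell^{-2})\,ds$. Apply Itô's formula to $I_+^2$, and use $\dot\ell\ge1$, (3.9) and (3.10). This gives
$$
\mathbb E\,I_+^2(\tau)+\mathbb E\int_0^\tau\frac{I_+^2}{\ell}\,ds\le\mathcal E:=\frac{\alpha_0^4}{\ell_0^2}+C\beta^2\mathsf p+o(1). \tag{3.11}
$$
On $S_1$ we have $I(\tau)\ge c-9\beta\ge c/2$. Thus
$$
\mathbb P(S_1)\le4\mathcal E/c^2. \tag{3.12}
$$

*Step 3: the event $S_2$.* Let $\Psi(r)=256(r-\frac14)_+^3$, and define
$$
\Theta=\max\big\{\kappa-\beta\Psi(-R),\ -\kappa-\beta\Psi(R)\big\}.
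$$
Then $\Theta\le|\kappa|$ and $\Theta_0=|\kappa_0|\ge0$.

Suppose that $S_2$ occurs with $\eta^-_\tau=\beta$. The gap property forces $R>1/2$, and then $\eta^+\le\beta/2$. By (3.4), at time $\tau$,
$$
\kappa\le\beta-(2\beta-\beta^2)+\delta U_{pp}^-+o(1)\le-\beta/2+\delta U_{pp}^- .
$$
The second entry of $\Theta$ is at most $3\beta-4\beta$. The case $\eta_\tau^+=\beta$ is symmetric. With (3.8) we get
$$
\mathbb E\Theta_\tau\le-\tfrac\beta2\,\mathbb P(S_2)+3\beta\,\mathbb P(S_1)+o(1). \tag{3.13}
$$

By Tanaka's formula, the drift of $\Theta$ is at least that of its active entry. Suppose the second entry is active. If $R\le1/4$, the term $\Psi(R)$ contributes nothing. If $R>1/4$, comparing the two entries gives $\kappa\le0$, and so
$$
I=\alpha^2/\ell+|\kappa|\,(2R-\tfrac12)\ge\alpha^2/\ell .
$$
In that case $R$ has drift $(r_D-R\dot\ell)/\ell\le-1/(8\ell)$. With $y=R-\frac14\le1$, the drift of $\Psi(R)$ is therefore at most
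$$
\frac{768}{\ell}\Big(-\frac{y^2}{8}+yI_++\frac{9\delta}{\ell}\Big)\le C\,\frac{I_+^2}{\ell}+C\,\frac{\delta}{\ell^2}.
$$
The first entry is treated symmetrically. By (3.9)-(3.11),
$$
\mathbb E\Theta_\tau\ge-C\beta^2\mathsf p-C\beta\mathcal E-o(1).
$$
Combining this with (3.12) and (3.13), and using $\beta^2/c^2=\sqrt\beta$, we find
$$
\mathsf p\le C\,\frac{\mathcal E}{c^2}+C\beta\mathsf p+o(1)\le C\Big(\frac{\alpha_0^2}{c\ell_0}\Big)^2+C\sqrt\beta\,\mathsf p+o(1).
$$
For small $\beta$ the term $C\sqrt\beta\,\mathsf p$ is absorbed, and (3.7) gives the result. $\square$

### 3.3 Width of the layer

**Theorem 3.4.** *There is an absolute constant $\beta_0>0$ such that, for all $\beta\le\beta_0$ and $K>0$, there is $\gamma_0(\beta,K)>0$ with the following property. If (A3) holds with $\gamma\le\gamma_0$, then every pair has the gap property.*

**Proof.** We treat the upper sign in (3.5); the other is symmetric.

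Suppose first that $\ell\ge\sqrt\gamma$, and put $y=p\cdot x^+$. From $D\ge-\ell/2$ we get $|y|-|y-\ell|\ge-\ell/2-2\gamma$. Hence $y\ge\ell/4-\gamma\ge\sqrt\gamma/8$, and Lemma 3.1 gives $\eta^+=o(1)$.

We now argue by downward induction over dyadic ranges of lengths. Take a pair of length $\ell<\sqrt\gamma$ satisfying the hypotheses in (3.5). Assume that all pairs of length at least $2\ell$ have the gap property. Let $M\ge16$ be an absolute constant, fixed below.

*Step 1: a longer pair.* The convex function $\phi(y)=U(t,x^-+yw)$ satisfies $|\phi'|\le1+o(1)$. It also satisfies $\phi'\le-(1-\beta)$ for $y\le0$, and $\phi'\ge1-\beta$ for $y\ge\ell$. For $z\in[M\ell,2M\ell]$, the equation $\phi=\phi(0)+z$ therefore has two roots $y^-<0<\ell<y^+$, and
$$
M\ell\le\ell_0:=y^+-y^-\le5M\ell .
$$
A change of variables gives $\int\big(\phi''(y^+)+\phi''(y^-)\big)dz\le3$. So we can choose $z$ with $\phi''(y^\pm)\le1/\ell$. The resulting pair has $D=0$, $\eta^\pm\le\beta$ and $\delta U^\pm_{ww}\le\gamma$. It is located as required in Lemma 3.3, because $\ell^{1/4}\le\ell_0^{1/4}/2$.

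On the two added segments, $\nu U_{ee}\le3\beta$ by (3.4), and the total integral of $U_{ww}$ is at most $3\beta$. Convexity gives $U_{ew}^2\le U_{ee}U_{ww}$. Hence the value $\alpha_0$ of the longer pair satisfies
$$
|\alpha_0-\alpha|\le3\beta\sqrt{5M\ell}\le\sqrt{c\ell},
$$
provided $45M\beta^2\le c$. Thus $\alpha_0^2\le4c\ell$. By Lemma 3.3, the longer pair has $|\eta^\pm|\le\theta:=C\beta/M^2$.

*Step 2: return to the original pair.* Let $x_*$ be the midpoint of the longer pair and $\ell_1=\ell_0/2$. Up to an additive constant, put
$$
\psi(m,y)=\ell_1^{-1}U\big(t,\ x_*+\sqrt{\nu\ell_1}\,m\,e+\ell_1y\,w\big).
$$
For small $\gamma$, the square $[-1/\theta,1/\theta]^2$ is mapped into $\mathcal C_4$. By (3.4), Lemma 3.2 applies with $d=\delta/\ell_1\le\gamma$ and $a^2\ell_1=\alpha_0^2/4\le c\ell$. After recentring $\phi$ at $x_*$ and adding a constant, we obtain
$$
|y|-\omega\ell\le\phi(y)\le\sqrt{y^2+c^2\ell^2}+\omega\ell\quad\text{for }|y|\le\ell_1,\qquad\omega=C\beta/M .
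$$
Let $y$ and $y-\ell$ be the coordinates of the original pair. The inequality $D\ge-\ell/2$ gives $|y|-|y-\ell|\ge-3\ell/5$, so $y\ge\ell/5$. Therefore
$$
1-\eta^+=\phi'(y)\ge\frac{\phi(\ell/5)-\phi(\ell/10)}{\ell/10}\ge1-50c^2-20\omega .
$$
Fix $M$ so that $20\omega\le\beta/4$. Then fix $\beta_0$ so that $50c^2\le\beta/4$ and the earlier smallness conditions hold. Finally fix $\gamma_0$. None of these choices depends on $\ell$, and they give $\eta^+\le\beta/2$. $\square$

## 4 Singularities of Problem (MF)

### 4.1 Transversal points and folds

Let (A1) and (A2) hold, and let $z\in\mathcal S$. Let $P$ be a supergradient at $(t,X)$ of the value of an $\varepsilon$-perturbation, and put $s=\sqrt\varepsilon$. By semiconcavity and (2.3), uniformly over unit vectors $n$,
$$
P\cdot n\ge\frac{V(t,X+sn)-V(t,X)}{s}-Cs\ge\min_{i}\nabla V_i(z)\cdot n-o(1) \tag{4.1}
$$
as $(t,X)\to z$ and $\varepsilon\to0$. Thus $P$ approaches the segment $[\nabla V_1(z),\nabla V_2(z)]$.

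**Theorem 4.1.** *Let (A1) and (A2) hold with $\chi(z_0)\ne0$. For every $\beta>0$ there are $\varepsilon>0$ and a neighbourhood of $z_0$ on which every $\varepsilon$-perturbation satisfies $\operatorname{jump}V\le\beta$.*

**Proof.** By (2.1) and Lemma 2.1, $\sigma_0^2V^N_{ee}\ge-C$ locally. Hence $V$ is both semiconvex and semiconcave along $e$, and all supergradients at a given point have the same $e$-component. By (4.1) they lie arbitrarily close to a segment on which the $e$-component is injective. $\square$

**Theorem 4.2.** *Let (A1) and (A2) hold with $\chi(z_0)=0$, and let $p$ be the unit vector along $(\nabla V_2-\nabla V_1)(z_0)$. For every $\beta\in(0,1)$ there is a convex neighbourhood $\mathcal O$ of $z_0$ with the following property.*

*Let $z',z''\in\mathcal S\cap\mathcal O$ satisfy $\chi(z')<0<\chi(z'')$. Then there is $\varepsilon>0$ such that, for every $\varepsilon$-perturbation and every continuous path in $\mathcal O$ from $z'$ to $z''$, some point $(t,X)$ of the path and some $|y|\le\beta$ satisfy*
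$$
\operatorname{jump}V(t,X+yp)\ge(1-\beta)\,|\nabla V_1(z_0)-\nabla V_2(z_0)| .
$$

At a fold, such $z'$ and $z''$ exist arbitrarily close to $z_0$. The theorem then says that the singular set, viewed along $p$, separates them in $\mathcal O$.

**Proof.** We may assume $\beta\le\beta_0$.

*Step 1: reduction to (A3).* At $z_0$, put $\bar P=\frac12(\nabla V_1+\nabla V_2)$ and $k=\frac12|\nabla V_1-\nabla V_2|$. For small $r>0$, let $\lambda=r(L(1+T)+1)$, and associate with $V$ the function
$$
U(t,x)=\frac{V^0(z_0)-V(t_0+rt,\ X_0-rt\bar P+rkx)}{k^2r}+\frac{\bar P\cdot x}{k}+\Big(\frac12-\frac{\frac12|\bar P|^2+\mathcal F^0(X_0)}{k^2}\Big)t+\frac\lambda2|x|^2 .
$$
Define $U^0,U_1,U_2$ from $V^0,V_1,V_2$ by the same formula. Define $U^N$ from $V^N$ likewise, with $X_0$ and $\bar P$ projected on $H_N$. Let $p_N$ be the normalized projection of $p$. Since $\chi(z_0)=0$, we have $p_N\cdot e=0$.

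By (2.1), $U^N$ solves (3.1) with
$$
A=\frac{\Sigma}{k^2r},\qquad\Phi=\frac{\mathcal F^N-\mathcal F^0(X_0)}{k^2}+\frac\lambda2\operatorname{tr}A,
$$
where $\mathcal F^N$ is evaluated at the same point as $V^N$. In particular $\delta=\sigma_N^2/(Nk^2r)\to0$ as $N\to\infty$. By Lemma 2.1, $\nabla^2U^N\ge r$ and $|\partial_tU^N|\le K$, with $K$ independent of $r,\varepsilon,N$. Fix a small $\gamma\le\gamma_0(\beta,K)$.

Dynamic programming for (2.2) gives $\partial_tV_i=\frac12|\nabla V_i|^2-\mathcal F^0$ wherever $V_i$ is the strictly smaller branch. By continuity this also holds at $z_0$. Hence $U_1\to p\cdot x$ and $U_2\to-p\cdot x$ in $C^1(\mathcal C_8)$ as $r\to0$. Fix $r\le\beta/k$ so small that on $\mathcal C_8$
$$
\big|U^0-|p\cdot x|\big|\le\gamma/4,\qquad|\nabla U_1-p|\le\beta/2,\qquad|\nabla U_2+p|\le\beta/2,
$$
and so that the bounds in (A3) on $\lambda$ and $\Phi$ hold for small $\varepsilon$ and large $N$. Let $\mathcal O$ correspond to the interior of $\mathcal C_{1/4}$.

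Take $\varepsilon$ small and then $N$ large. Then $\operatorname{tr}A\le\gamma$. By Lemma 2.1 and (2.3), $U^N\le|p_N\cdot x|+\gamma/3$ on $\mathcal C_8$, and $U^N(t,yp_N)\ge|y|-\gamma/3$ there. For $x'\perp p_N$, convexity gives
$$
U^N(t,yp_N+x')\ge2U^N(t,yp_N)-U^N(t,yp_N-x')\ge|y|-\gamma .
$$
Thus $U^N$ satisfies (A3).

*Step 2: a continuous family of pairs.* Write the path in the new variables as $(t_s,x_s)$, $s\in[0,1]$, and let $x_s^N$ be the projection of $x_s$ on $H_N$. The function $\phi_s(y)=U^N(t_s,x_s^N+yp_N)$ is strictly convex. Consider its two values at the points where $\phi_s'=\pm(1-\beta)$. Let $y_s^-<y_s^+$ be the points where $\phi_s$ equals the larger of these values.

These points depend continuously on $s$. By Lemma 3.1, the corresponding points of $H_N$ lie in $\mathcal C_1\cap\{|p_N\cdot x|\le\sqrt\gamma\}$. They satisfy $D=0$ and $\max(\eta^+,\eta^-)=\beta$. With $\ell_s=y_s^+-y_s^-$, Theorem 3.4 therefore implies
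$$
\ell_s<\delta/\gamma\qquad\text{or}\qquad\alpha_s^2>c\,\ell_s. \tag{4.2}
$$

*Step 3: the sign of $\alpha$ at the endpoints.* Let $s\in\{0,1\}$, so that $(t_s,x_s)$ lies on the noiseless shock. The function $y\mapsto U^0(t_s,x_s+yp)$ has slope at least $1-\beta/2$ for $y>0$, and at most $-(1-\beta/2)$ for $y<0$. The convex functions $\phi_s$ converge to it uniformly as $N\to\infty$ and then $\varepsilon\to0$. Hence $y_s^\pm\to0$.

Apply the argument of (4.1) to $V^N$, with $n$ in the span of $e$ and $p_N$. It shows that the vectors $(U^N_e,U^N_{p_N})^\pm$ approach the segment joining the two points $(\partial_eU_i,\partial_pU_i)(t_s,x_s)$, $i=1,2$. The second components of these two vectors differ by at least $1$. So $\alpha_s$ has the sign of $\partial_e(U_1-U_2)=\chi/k$ for small $\varepsilon$ and large $N$. The threshold for $\varepsilon$ depends on $z'$ and $z''$, but not on the path or the perturbation.

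*Step 4: the limit.* By continuity, $\alpha_{s_N}=0$ for some $s_N$. Then (4.2) gives $\ell_{s_N}<\delta/\gamma\to0$. Along a subsequence, $s_N\to s$ and $y^\pm_{s_N}\to y_*\in[-1,1]$. Outside $[y^-_{s_N},y^+_{s_N}]$ we have $|\phi_{s_N}'|\ge1-\beta$. Lemma 2.1 now yields
$$
U\big(t_s,x_s+(y_*+y)p\big)\ge U(t_s,x_s+y_*p)+(1-\beta)|y|\qquad\text{for }|y|\le1 .
$$
In the original variables, the derivative of $V$ along $p$ jumps by at least $2k(1-\beta)$. The displacement from the path is $rk|y_*|\le\beta$. $\square$

**Remark 4.3.** At the singular point $(t,X_*)$ there are two minimizing sequences of controls that stay apart. Let $j(y,u)$ be the cost of the control $u$ started from $X_*+yp$, and let $u^\pm$ be $y^2$-optimal from $X_*\pm yp$. Then
$$
\frac{2V(t,X_*)-V(t,X_*+yp)-V(t,X_*-yp)}{y}\le\partial_yj(0,u^-)-\partial_yj(0,u^+)+Cy\le C\|u^+-u^-\|_{L^2}+Cy .
$$
As $y\downarrow0$, both families are minimizing from $X_*$, and the left side has a positive limit.

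### 4.2 LQ case

Let $f(x)=Qx^2$ and $h(x)=Gx^2$. Splitting the state and the control into conditional mean and fluctuation gives
$$
V(t,\mu)=P(t)\operatorname{Var}(\mu)+\sigma^2\int_t^TP(s)\,ds+v(t,m),\qquad\dot P=2P^2-Q,\quad P(T)=G .
$$
Here $v$ is the value of the scalar problem $dm=\hat u\,ds+\sigma_0dW^0$, with running cost $\frac12\hat u^2+Qm^2+q(m)$ and terminal cost $Gm^2+g(m)$. So this case does reduce to finite dimension, despite the remark to the contrary in [10]. Every noiseless shock has normal $e$, and folds cannot occur.

### 4.3 Nearly LQ case

**Theorem 4.4.** *Let $Q,G,\theta>0$. There is $T>0$ such that, for all $\sigma\ge0$ and $\sigma_0>0$, one can find smooth convex $f,h$ with*
$$
|f''-2Q|\le\theta,\qquad|h''-2G|\le\theta,
$$
*functions $q,g\in C_c^\infty(\mathbb R)$, and $\varepsilon>0$ with the following property. Add to the data (1.3) any functionals that are bounded by $\varepsilon$ and have $1$-Lipschitz gradients, possibly zero. Then $V(t,\cdot)$ has no Lions derivative at $\mu$, for some $t\in(0,T)$ and some $\mu$ with a smooth compactly supported density.*

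**Proof.** We may assume $\theta<\min(Q,G)$.

*Step 1: a linear problem in the plane.* In $\mathbb R^2$ with orthonormal basis $(e,p)$, and for $0<\theta_1\le\theta$, put
$$
\mathsf S=\begin{pmatrix}2Q+1&\theta_1\\ \theta_1&2Q\end{pmatrix}^{1/2},\qquad \mathsf B=\begin{pmatrix}2G&-\theta\\-\theta&2G\end{pmatrix}.
$$
Consider
$$
\ddot Y=\mathsf S^2Y,\qquad Y(0)=0,\qquad\dot Y(\tau)+\mathsf BY(\tau)=e. \tag{4.3}
$$
Its solution satisfies
$$
Y(\tau)=(\mathsf S\coth\tau\mathsf S+\mathsf B)^{-1}e,\qquad\dot Y(0)=\mathsf S(\sinh\tau\mathsf S)^{-1}Y(\tau).
$$
In particular $e\cdot Y(\tau)>0$ and $\dot Y(0)\neq0$.

The analytic function $\chi_0(\tau)=e\cdot\dot Y(0)$ tends to $1$ as $\tau\to0$. Let $\omega$ be the smaller eigenvalue of $\mathsf S$, and let $n$ be its unit eigenvector with $n\cdot p>0$. Then
$$
\lim_{\tau\to\infty}\exp(\omega\tau)\,\chi_0(\tau)=2\omega\,(n\cdot e)\ n\cdot(\mathsf S+\mathsf B)^{-1}e .
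$$
We have $n\cdot e<0$ because $\theta_1>0$. As $\theta_1\to0$, we have $n\to p$, and the last factor tends to $\theta/\det(\mathsf S+\mathsf B)|_{\theta_1=0}>0$. Fix $\theta_1$ so small that the displayed limit is negative. Then $\chi_0$ changes sign at some $\tau_0>0$. Put $T=\tau_0+1$ and $t_0=1$.

*Step 2: two convex problems.* Choose smooth even $f,h$ that vanish at $0$, obey the stated bounds, and satisfy
$$
(f'',h'')=(2Q-\theta_1,\ 2G+\theta)\ \text{ for }|x|\le1,\qquad(f'',h'')=(2Q+\theta_1,\ 2G-\theta)\ \text{ for }|x|\ge2 .
$$
For $\varsigma>0$, let $V_1$ and $V_2$ be the values (2.2) for the data (1.3) with $q(m)=m^2/2$, and with $g(m)=-\varsigma m$ and $g(m)=\varsigma m$ respectively. These problems are uniformly convex in the velocity, so their minimizers are unique and depend continuously on $(t,X)$. After rescaling time to $[0,1]$, the envelope theorem shows that $V_i$ is $C^1$ for $t<T$, with $\nabla V_i=-\dot X(t)$.

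Solutions of the scalar problem $\ddot x=f'(x)$, $\dot x(T)=-h'(x(T))$ satisfy $|x(t)|/C_0\le|x(s)|\le|x(t)|$ for $0\le t\le s\le T$. This follows by integrating backwards from $T$. Choose $X_0$ with an even $C_c^\infty$ density that puts mass $\frac12$ on $\{|x|\le\frac12\}$ and mass $\frac12$ on $\{|x|\ge3C_0\}$. Define $p\in H$ to be $-1$ where $|X_0|\le\frac12$ and $1$ elsewhere. Then $e,p$ are orthonormal, and multiplication by $p$ exchanges them.

Let $t$ be near $t_0$, and let $\bar X$ solve the scalar problem pointwise with $\bar X(t)=X_0$. Its mean is zero by symmetry. Near $\bar X$ in the supremum norm, $f''=2Q+\theta_1p$ and $h''=2G-\theta p$. Let $Y$ solve (4.3) with $\tau=T-t$. For small $\varsigma$, the paths $X(s)=\bar X(s)\pm\varsigma Y(s-t)$ therefore solve
$$
\ddot X=f'(X)+(e\cdot X)\,e,\qquad\dot X(T)+h'(X(T))=\pm\varsigma e .
$$
These are the Euler-Lagrange equations, so the two paths are the minimizers. Their terminal means are $\pm\varsigma\,e\cdot Y(T-t)$. Using also the symmetry of the law of $X_0$, we have at $(t,X_0)$
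$$
V_1=V_2,\qquad\nabla V_2-\nabla V_1=2\varsigma\dot Y(0)\ne0,\qquad\chi=2\varsigma\chi_0(T-t). \tag{4.4}
$$

*Step 3: the reference problem.* On a small neighbourhood of $z_0=(t_0,X_0)$, the terminal means of the two minimizers are at least $m_*$ and at most $-m_*$ respectively, for some $m_*>0$. For large $R$, choose $q,g\in C_c^\infty(\mathbb R)$ such that

- $q\ge0$, with $q(m)=m^2/2$ for $|m|\le R$;
- $g(m)\ge-\varsigma|m|$, with equality for $m_*\le|m|\le R$.

Let $V^0$ be the noiseless value for these data. Testing with the two minimizers gives $V^0\le\min(V_1,V_2)$ near $z_0$.

Conversely, the cost of any path is at least $\frac12\int|\dot X|^2ds-\varsigma|e\cdot X(T)|$. So, if $R$ is large, every path of cost at most $\min(V_1,V_2)$ has its mean in $[-R,R]$ at all times. The cost of such a path dominates one of the two convex costs. Hence $V^0=\min(V_1,V_2)$ near $z_0$. By (4.4), $z_0$ is a fold with normal $\pm p$.

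*Step 4: conclusion.* Take $L$ large enough to accommodate the added functionals. Apply Theorem 4.2 to a short path $t\mapsto(t,X_0)$ through $z_0$. There is $\varepsilon>0$ such that every $\varepsilon$-perturbation is singular at a point $(t,X_0+yp)$. The law of $X_0+yp$ has a $C_c^\infty$ density.

Finally, given $\sigma$ and $\sigma_0$, choose $\Lambda\ge1$ with $\sigma,\sigma_0\le\Lambda\varepsilon$. Replace each of $f,h,q,g$ by its rescaling, for instance $f$ by $\Lambda^2f(\cdot/\Lambda)$. This preserves all bounds on second derivatives. Dividing the state and the control by $\Lambda$, and the cost by $\Lambda^2$, turns the problem in the statement into an $\varepsilon$-perturbation of the reference problem. $\square$

**Remark 4.5.** Theorem 4.1 bounds the jump at transversal points but does not assert smoothness there. Points where $\chi$ vanishes without changing sign are not covered. We also make no claim about large noise for fixed data.

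## Appendix

**Proof of Lemma 2.1.** Convergence results of this kind are known; see Djete-Possamaï-Tan [5] and [3, 12]. We include a proof for our growth conditions.

*Part 1.* Comparison with the zero control shows that nearly optimal controls satisfy $\mathbb E\int|u|^2ds\le C(1+|X|^2)$. Using one control from nearby initial points gives the gradient bound and the semiconcavity. The same argument, with a coupling of the initial laws, shows that $V(t,\cdot)$ is locally Lipschitz.

A second order expansion of $\mathcal G$ and Young's inequality give $|V^N(T-s,X)-\mathcal G(X)|\le Cs(1+|X|^2)$ for small $s$. The data are autonomous, so dynamic programming extends this to the bound on $\partial_tV^N$. Thus $V^N$ is a locally Lipschitz viscosity solution of (2.1); see [7]. The equation is semilinear and uniformly parabolic with smooth data, so $V^N$ is smooth by interior regularity.

*Part 2, upper bound.* Replacing $\sigma_N,\mathcal F^N$ by $\sigma,\mathcal F$ changes the value by $O(1/N)$, so we make this replacement. Let $X\in H_n$ and $N\ge n$. Give each particle a copy of a nearly optimal mean field control, driven by its own initial position, uniform variable and noise. Apply the law of large numbers, conditionally on $W^0$, within each of the $n$ groups. After freezing the uniform variables by Fubini's theorem, we get $\limsup_NV^N(t,X)\le V(t,X)$.

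*Part 2, lower bound.* We use a qualitative version of the recoupling argument of Munoz [12]. Take a nearly optimal particle control and a time grid $(s_j)$ of mesh $\Delta$. On each interval, replace the control by its average over the preceding interval, and by zero on the first. This does not increase the kinetic cost, and it increases the total cost by at most $C\sqrt\Delta$.

Condition on $W^0,W_1,\dots,W_N$. Construct a representative particle with its own noise $W$ and with labels $i_j$ that are uniform on $\{1,\dots,N\}$. It starts at $x_{i_0}$ and uses the control $u_{i_j}$ on $[s_j,s_{j+1})$. At time $s_{j+1}$, it draws $i_{j+1}$ with private randomness so that its position and $x_{i_{j+1}}(s_{j+1})$ are monotonically coupled. Its conditional kinetic cost equals that of the particle system.

Let $d_j$ be the Wasserstein distance $\mathcal W_2$ between its conditional law and the empirical measure at time $s_j$. Then $d_0=0$ and
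$$
d_{j+1}\le d_j+\mathcal W_2\Big(\frac1N\sum_i\delta_{Y_i+Z_i},\ \frac1N\sum_i\mathcal N(Y_i,\sigma^2\Delta)\Big).
$$
Here $Y=X(s_j)+\Delta\,u(s_j)$, and the $Z_i$ are i.i.d. $\mathcal N(0,\sigma^2\Delta)$ and independent of $Y$.

In the expected square of the last distance, the indices with $|Y_i|>R$ contribute at most $2\sigma^2\Delta\,\mathbb E|Y|^2/R^2$. The other indices contribute $o(1)$ uniformly as $N\to\infty$, by the law of large numbers in each cell of a fine partition of $[-R,R]$. Hence $d_j\to0$ in $L^2$, uniformly on bounded sets. Between grid times the additional error is $O(\sqrt\Delta)$ in $L^2$.

Each frozen realization of $(W_1,\dots,W_N)$ gives an admissible control for Problem (MF). By Fubini's theorem, $V\le V^N+C\sqrt\Delta+o(1)$, and $\Delta$ is arbitrary. The two bounds give pointwise convergence on step functions. The Lipschitz estimates extend it to convergent sequences. $\square$

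**Proof of Lemma 3.2.** After subtracting a multiple of $m$, we may assume $\psi_m(0,\pm1)=\pm a$. Put $z=y+am$. The tangent planes at $(0,\pm1)$ give
$$
\psi\ge|z|-\theta(1+|y|), \tag{A.1}
$$
which proves the lower bound. Let $Y(m)=76+m^2/76$, so that $Y\ge2|m|$.

*Step 1: boundary values.* We claim that, for an absolute constant $C_1\ge4$,
$$
\psi\le(1+C_1\theta)\,Y\qquad\text{whenever }|z|=Y(m)\le1/(4\theta). \tag{A.2}
$$
By symmetry it suffices to consider a point $(m_1,y_1)$ with $z=Y(m_1)=:Y_1$. Then $Y_1/2\le y_1\le3Y_1/2$ and $|m_1|\le r:=\sqrt{76Y_1}\le Y_1$.

Let $v=\psi-z+2\theta Y_1$. By (A.1), $v\ge0$ on $[-4r,4r]\times[1,y_1]$. Since $\psi_{mm}\le2(1-\psi_y)+\theta$, we have $v_y+\frac12v_{mm}\le\theta/2$. Apply Itô's formula to $v(B_s,1+s)$, with $B$ a Brownian motion from $0$, stopped at time $y_1-1$ or when $|B|=4r$. The stopped value has expectation at most $3\theta Y_1$.

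Since $y_1-1$ is comparable to $r^2$, the killed Brownian motion has density at least $1/(Cr)$ on $[-2r,2r]$ at that time. So the average of $v(\cdot,y_1)$ over $[m_1-r,m_1+r]$ is at most $C\theta Y_1$. By convexity the same bound holds at $m_1$. This proves (A.2).

*Step 2: a barrier.* Put
$$
\rho(z)=\sqrt{z^2+(a^2+\theta)^2},\qquad\varphi=C_1\theta Y,\qquad\bar\psi=(1-\varphi)\rho+3\varphi Y
$$
on the compact set $\Omega=\{|z|\le Y,\ \varphi\le1\}$. There $\rho\le2Y$.

Where $|z|=Y$, we have $\bar\psi\ge Y+\varphi Y\ge\psi$ by (A.2). Where $\varphi=1$, we have $\bar\psi=3Y\ge\psi$ by (A.2) and convexity in $y$. Thus $\psi\le\bar\psi$ on $\partial\Omega$.

Direct computation gives
$$
(a^2+d)\rho''\le1-\rho'^2,\qquad|\varphi'|\le\varphi/76,\qquad\varphi''\ge0,\qquad(\varphi Y)''\le12\varphi/76 .
$$
Therefore
$$
\bar\psi_{mm}+d\,\bar\psi_{yy}+\bar\psi_y^2-1\le(1-\varphi)(1-\rho'^2)+\frac\varphi2+(1-\varphi)\rho'^2-1=-\frac\varphi2<-\theta .
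$$
An interior maximum of $\psi-\bar\psi$ would contradict the hypothesis on $\psi$. Hence $\psi\le\bar\psi$ on $\Omega$, and taking $m=0$ gives the upper bound. $\square$
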